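\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{theorem}
\usepackage{mathptmx}
\usepackage{hyperref}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$ \vskip 0.12cm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\cOrb}{\overline{\mathcal{O}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\nrank}{\operatorname{nrank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\pad}[1]{\left[\begin{smallmatrix}#1\\0\end{smallmatrix}\right]}

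\begin{document}

\title{Backward Stability of Generalized Linearizations for Rectangular Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bora~\cite{DasB} attached $km\times kn$ pencils, called g-linearizations, to an $m\times n$ matrix polynomial $P(\lambda)$ of grade $k$, and proved backward error bounds for smaller pencils obtained by trimming them. We determine which strong g-linearizations are themselves backward stable, over the complex field and for unstructured normwise perturbations. There are only two possibilities. Either every small perturbation $\Delta L$ of the pencil is a strong g-linearization of a polynomial at distance $O(\|\Delta L\|)$ from $P(\lambda)$, or some arbitrarily small perturbations are strong g-linearizations of no polynomial in a fixed neighbourhood of $P(\lambda)$. Explicit inequalities between minimal indices decide which case holds, and both cases occur in the ansatz space $\LL_1(P)$. The same criterion applies to ordinary strong linearizations, of any size if $m\neq n$ and of size $kn\times kn$ if $m=n$. Further, for $m>n$ we show that the pencils of full $Z$-rank in $\LL_1(P)$ need not be trimmed. They solve the complete eigenvalue problem with the same backward error bounds as their unitarily trimmed versions, provided that the left minimal indices are recovered by a levelling rule. Among all stable recovery rules, this one returns the least generic eigenstructure.
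\end{abstract}

\section{Introduction}\label{intro}

Matrix polynomials $P(\lambda)=\sum_{i=0}^k\lambda^iA_i$ with $m\times n$ coefficients describe higher order linear systems in mechanics and control~\cite{GohLR82,Kai80}. The complete eigenvalue problem for $P(\lambda)$ asks for its finite and infinite elementary divisors and its left and right minimal indices. It is usually solved by passing to a pencil $L(\lambda)$ with the same elementary divisors, running the staircase algorithm~\cite{Van79} on that pencil, and translating the output back by a recovery rule.

A large supply of such pencils comes from the vector spaces $\LL_1(P)$ and $\LL_2(P)$. These were introduced in~\cite{MacMMM06} for regular polynomials and studied in~\cite{DeDM09} for square singular ones. Das and Bora~\cite{DasB} extended them to rectangular polynomials. Their pencils have size $km\times kn$, so for $m\neq n$ they cannot be linearizations in the usual sense, and this led to the notion of a generalized linearization, or g-linearization. For $m\geq n$, every pencil of full $Z$-rank in $\LL_1(P)$ is a strong g-linearization. Such a pencil has $(k-1)(m-n)$ redundant rows, each of which contributes a left minimal index equal to zero. Removing these rows, a process called trimming in~\cite{DasB}, leaves an ordinary strong linearization.

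In floating point arithmetic, what is computed is the eigenstructure of a nearby pencil $L(\lambda)+\Delta L(\lambda)$. The method is globally backward stable if the recovered data belong to a nearby polynomial $P(\lambda)+\Delta P(\lambda)$. This was established for the Frobenius companion forms in~\cite{VanD83}, for block Kronecker pencils in~\cite{DopLPV18}, and for trimmed g-linearizations in~\cite{DasB}. An algorithm that constructs $\Delta P$ is given in~\cite{Dmy}, and the qualitative effect of perturbations on Fiedler pencils is described in~\cite{DmyJKV20}. Each of these works treats a particular family of pencils, whose minimal indices are uniform shifts of those of $P(\lambda)$. The minimal indices of an arbitrary strong linearization are far less constrained~\cite{DeDM14}, and we know of no earlier necessary and sufficient condition for its backward stability.

The analysis in~\cite{DasB} does not cover the g-linearizations themselves, and there is a visible obstacle. After a perturbation, the redundant rows are in general no longer redundant. The extra zero minimal indices disappear, and the recovery rule, which deletes them, cannot even be applied. The goal of this paper is to decide which g-linearizations are backward stable, and whether trimming is needed.

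We first consider elementary divisors and normal rank. Let $P(\lambda)$ be a complex polynomial of normal rank $r$, and let $\epsilon_i$ and $\eta_i$ denote right and left minimal indices, listed in nonincreasing order. We prove that a strong g-linearization $L(\lambda)$ is backward stable, in the sense of Definition~\ref{def:stable}, if and only if
\begin{equation}\label{criterion}
\sum_{i=1}^h\bigl(\epsilon_i(L)+\eta_i(L)\bigr)\ \leq\ \sum_{i=1}^h\bigl(\epsilon_i(P)+\eta_i(P)\bigr)+h(k-1),\qquad 1\leq h\leq\min\{m,n\}-r .
\end{equation}
If~\eqref{criterion} holds, the backward error is $O(\|\Delta L\|)$, with a constant depending on $L(\lambda)$ and $P(\lambda)$. If it fails, the worst backward error does not tend to zero with $\|\Delta L\|$. This is a special case of Theorem~\ref{main}, which also covers ordinary strong linearizations and polynomials of higher grade. For $m\geq n$, a strong g-linearization in $\LL_1(P)$ turns out to be backward stable exactly when its $n-r$ largest left minimal indices are those of $P(\lambda)$. We exhibit a $3\times2$ quadratic for which this fails.

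We then consider minimal indices, for $m>n$. We replace the deletion of zeros by a levelling rule, which removes the $(k-1)(m-n)$ smallest left minimal indices and spreads their sum over the others. With this rule, every pencil of full $Z$-rank in $\LL_1(P)$ is globally backward stable and satisfies the same bounds as its unitarily trimmed version (Theorem~\ref{untrimmed}). We also describe all stable recovery rules and show that levelling gives the least generic output (Theorem~\ref{optimal}).

Our main tools are the description of orbit closures of pencils due to Pokrzywa~\cite{Pok86} and the known stability of the companion form. The block triangular reduction in the appendix is a standard device in the deformation theory of pencils (compare~\cite{EdeEK97}). Levelling is closely related to the majorization conditions for row completions of pencils~\cite{BarZ90,DodS19}; what is new here is its role as a recovery rule.

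\section{Definitions and notations}\label{basic}

All matrices are complex, and we often omit the variable $\lambda$. Every matrix polynomial has a specified grade $k\geq1$, pencils have grade one, and perturbations preserve size and grade. We write $\|P\|=(\sum_i\|A_i\|_F^2)^{1/2}$. Throughout, polynomials have at least as many rows as columns. The opposite case follows by transposition, which exchanges left with right and $\LL_1$ with $\LL_2$.

For an $m\times n$ polynomial $P$ of grade $k$, let $p(P)=n-\nrank P$, and let $\delta(P)$ be the sum of the degrees of its finite and infinite elementary divisors. The lists $\epsilon(P)$ and $\eta(P)$ of right and left minimal indices are nonincreasing, and have $p(P)$ and $p(P)+m-n$ entries. These two lists and the elementary divisors form the \emph{complete eigenstructure} of $P$. The Index Sum Theorem~\cite{DeDM14} states that
\begin{equation}\label{indexsum}
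\delta(P)+\sum_i\epsilon_i(P)+\sum_i\eta_i(P)=k\,\nrank P .
\end{equation}

We write $K\sim G$ for strict equivalence of pencils, $\Orb(G)$ for the set of all $K\sim G$, and $\cOrb(G)$ for its closure. The Kronecker form of $G$ is the direct sum of a regular pencil of order $\delta(G)$, the right singular blocks $H_{\epsilon_i(G)}$ and the left singular blocks $H_{\eta_i(G)}^T$, where $H_j=\lambda[\,0\ \ I_j\,]-[\,I_j\ \ 0\,]$ has size $j\times(j+1)$.

\begin{definition}[g-Linearization~\cite{DasB}]
A $km\times kn$ pencil $L$ is a g-linearization of $P$ if it is unimodularly equivalent to $\diag\bigl(P,\,I_{k-1}\otimes\pad{I_n}\bigr)$, where $\pad{I_n}$ is $m\times n$. It is strong if, in addition, $\lambda L(1/\lambda)$ is a g-linearization of $\lambda^kP(1/\lambda)$.
\end{definition}

\begin{definition}
Two matrix polynomials $P$ and $Q$, possibly of different sizes and grades, \emph{match} if they have the same finite and infinite elementary divisors and $p(P)=p(Q)$.
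\end{definition}

By uniqueness of the Smith form, a $km\times kn$ pencil is a strong g-linearization of $P$ if and only if it matches $P$. In the same way, an $(m+s)\times(n+s)$ pencil is a strong linearization of $P$ if and only if it matches $P$. One definition therefore serves for both notions.

\begin{definition}[Backward stability]\label{def:stable}
Let $Q$ match $P$. We call $Q$ \emph{backward stable for $P$} if there are $\rho,\gamma>0$ with the following property. Whenever $\|\Delta Q\|<\rho$, there is a $\Delta P$ with $\|\Delta P\|\leq\gamma\|\Delta Q\|$ such that $Q+\Delta Q$ matches $P+\Delta P$.
\end{definition}

This is the first of the two requirements for global backward stability in~\cite{DopLPV18,DasB}, with no restriction on the size of $\gamma$. The second requirement concerns minimal indices and is treated in Sections~\ref{sec:rule} and~\ref{sec:global}.

For a nonincreasing list $a$ of nonnegative integers and an integer $t\geq0$, put $\Sigma_t(a)=\sum_i\min\{a_i,t\}$. We extend $a$ by zeros and set $a_0=\infty$. For all $h,t\geq0$,
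\begin{equation}\label{tail}
\Sigma_t(a)\leq ht+\sum_{i>h}a_i,\qquad\mbox{with equality if } a_h\geq t\geq a_{h+1}.
\end{equation}
A list $a$ is \emph{majorized} by $b$ if both have the same sum and $\sum_{i\leq h}a_i\leq\sum_{i\leq h}b_i$ for all $h$. For lists with the same sum, \eqref{tail} shows that this is equivalent to $\Sigma_t(b)\leq\Sigma_t(a)$ for all $t$.

We need three known results. The first is due to Pokrzywa~\cite{Pok86} and, independently, Bongartz~\cite{Bon96}. We use de Hoyos' formulation~\cite{DeH90}, as stated in~\cite[Theorem 7]{DeD}, with the partial sums of Weyr characteristics written in terms of $\Sigma_t$. Here $\pi_\mu(G)$ is the list of sizes of the Jordan blocks of $G$ at $\mu$.

\begin{theorem}\label{pok}
Let $K$ and $G$ be pencils of the same size and let $h=\nrank G-\nrank K$. Then $K\in\cOrb(G)$ if and only if, for all integers $t\geq0$ and all $\mu\in\C\cup\{\infty\}$,
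\begin{itemize}
\item[(i)] $\Sigma_t(\epsilon(K))\leq\Sigma_t(\epsilon(G))+ht$,
\item[(ii)] $\Sigma_t(\eta(K))\leq\Sigma_t(\eta(G))+ht$,
\item[(iii)] $\Sigma_t(\pi_\mu(G))\leq\Sigma_t(\pi_\mu(K))+ht$.
\end{itemize}
\end{theorem}

The second concerns the first Frobenius companion form
$$
C_1(P)=\begin{bmatrix}\lambda A_k+A_{k-1}\quad A_{k-2}\quad\cdots\quad A_0\\ H_{k-1}\otimes I_n\end{bmatrix},
$$
which has size $(m+(k-1)n)\times kn$ and equals $P$ when $k=1$. Note that $\|C_1(\tilde P)-C_1(P)\|=\|\tilde P-P\|$.

\begin{theorem}[\cite{VanD83,DopLPV18}]\label{comp}
The pencil $C_1(P)$ matches $P$, and its minimal indices are $\epsilon_i(P)+k-1$ and $\eta_i(P)$. There are $\rho,\gamma>0$ such that every pencil $K$ with $\|K-C_1(P)\|<\rho$ satisfies $K\sim C_1(P+\Delta P)$ for some $\Delta P$ with $\|\Delta P\|\leq\gamma\|K-C_1(P)\|$.
\end{theorem}

For the third, let $k\geq2$ and $\Lambda_k=[\lambda^{k-1},\dots,\lambda,1]^T$. The space $\LL_1(P)$ consists of the $km\times kn$ pencils $L$ with $L(\Lambda_k\otimes I_n)=v\otimes P$ for some ansatz vector $v\in\C^k$. By~\cite[Theorem 3.5]{DasB}, these are the pencils
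\begin{equation}\label{factor}
L=\begin{bmatrix}v\otimes I_m&-W\end{bmatrix}C_1(P),\qquad W\in\C^{km\times(k-1)n};
\end{equation}
for square polynomials this factored form appears in~\cite[Theorem 1]{FasS17}. If $v\neq0$, choose a unitary $M$ with $Mv=\|v\|_2e_1$. Then
\begin{equation}\label{Zform}
(M\otimes I_m)L=\begin{bmatrix}A(\lambda)\\-Z(H_{k-1}\otimes I_n)\end{bmatrix},
\end{equation}
where $A(\lambda)$ is an $m\times kn$ pencil and $Z\in\C^{(k-1)m\times(k-1)n}$. We say that $L$ has \emph{full $Z$-rank} if $v\neq0$ and $Z$ has full column rank. In that case take a QR decomposition $Z=V\pad{R}$ and put $U=\diag(I_m,V^*)(M\otimes I_m)$. The matrix $U$ is unitary and
\begin{equation}\label{trim}
UL=\begin{bmatrix}L_t\\0\end{bmatrix},\qquad L_t=\begin{bmatrix}A(\lambda)\\-R(H_{k-1}\otimes I_n)\end{bmatrix}\sim C_1(P).
\end{equation}
We call $L_t$ the \emph{unitarily trimmed version} of $L$. Since $\sigma_{\min}(R)=\sigma_{\min}(Z)$, the bound of Das and Bora for $L_t$ reads as follows in absolute form.

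\begin{theorem}[{\cite[Theorem 6.7]{DasB}}]\label{db}
Let $m>n$ and $\deg P\geq2$, let $L\in\LL_1(P)$ have full $Z$-rank, and set
\begin{equation}\label{constants}
\rho_L=\frac{\sigma_{\min}(Z)}{2k^{3/2}},\qquad\gamma_L=\frac1{\|v\|_2}\left(3+2k\frac{\|A\|}{\sigma_{\min}(Z)}\right).
\end{equation}
If $\|\Delta L_t\|<\rho_L$, then $L_t+\Delta L_t\sim C_1(P+\Delta P)$ for some $\Delta P$ with $\|\Delta P\|\leq\gamma_L\|\Delta L_t\|$.
\end{theorem}

\section{Backward stability of strong g-linearizations}\label{sec:crit}

In this section we show that the only obstruction to backward stability is the number of eigenvalues that a small perturbation can create. For a polynomial $P$ of grade $k$, define
$$
s_h(P)=\sum_{i=1}^h\bigl(\epsilon_i(P)+\eta_i(P)+k\bigr),\qquad0\leq h\leq p(P).
$$
Theorem~\ref{comp} gives $s_h(C_1(P))=s_h(P)$. If $P$ is $n\times n$, then~\eqref{indexsum} gives
\begin{equation}\label{square}
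\delta(P)+s_{p(P)}(P)=kn .
\end{equation}

\subsection{Eigenvalues of nearby polynomials}

The first lemma, which is proved in the appendix, says that the orbit of a perturbed pencil comes arbitrarily close to a pencil in which only the regular part has been perturbed.

\begin{lemma}\label{split}
Let $L\sim\diag(L_r,J,L_l)$, where $L_r$ is a direct sum of right singular blocks, $J$ is regular and $L_l$ is a direct sum of left singular blocks. Any of the three may be absent. There are $\rho_0,\gamma_0>0$ such that, whenever $\|\tilde L-L\|<\rho_0$, some regular pencil $J'$ satisfies
$$
\|J'-J\|\leq\gamma_0\|\tilde L-L\|\quad\mbox{ and }\quad\diag(L_r,J',L_l)\in\cOrb(\tilde L).
$$
\end{lemma}

The next lemma explains the meaning of $s_h(P)$.

\begin{lemma}\label{count}
Let $P$ be a matrix polynomial and $p=p(P)$.
\begin{itemize}
\item[(a)] Every $\tilde P$ sufficiently close to $P$ has $p(\tilde P)=p-h$ for some $0\leq h\leq p$, and $\delta(\tilde P)\leq\delta(P)+s_h(P)$.
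\item[(b)] For each $0\leq h\leq p$ there are polynomials $\tilde P$ arbitrarily close to $P$ with $p(\tilde P)=p-h$ and $\delta(\tilde P)=\delta(P)+s_h(P)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Theorem~\ref{comp}, it suffices to treat a pencil $L$, with minimal indices $\epsilon$ and $\eta$.

Let $\tilde L$ be close to $L$. Then $h=\nrank\tilde L-\nrank L$ lies between $0$ and $p$. By Lemma~\ref{split}, $\cOrb(\tilde L)$ contains a pencil with the same rank and minimal indices as $L$. Theorem~\ref{pok}(i) with $t=\epsilon_{h+1}$, together with~\eqref{tail}, gives
$$
\sum_i\epsilon_i(\tilde L)\geq\Sigma_t(\epsilon)-ht=\sum_{i>h}\epsilon_i .
$$
In the same way $\sum_i\eta_i(\tilde L)\geq\sum_{i>h}\eta_i$. Applying~\eqref{indexsum} to $\tilde L$ and to $L$, we obtain
$$
\delta(\tilde L)\leq\nrank L+h-\sum_{i>h}\epsilon_i-\sum_{i>h}\eta_i=\delta(L)+s_h(L),
$$
which proves (a).

For (b), observe that the summand $\bigoplus_{i\leq h}(H_{\epsilon_i}\oplus H_{\eta_i}^T)$ of the Kronecker form of $L$ is a square pencil of order $s_h(L)$. Replace it by an arbitrarily close regular pencil.
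\end{proof}

\subsection{A criterion for backward stability}

We can now prove the main result of this section.

\begin{theorem}\label{main}
Let $P$ be $m\times n$ of grade $k$ and let $Q$ be $m_1\times n_1$ of grade $\ell$, where $m\geq n$ and $m_1\geq n_1$. Suppose that $Q$ matches $P$, and that $Q$ is square if $P$ is square. With $p=p(P)=p(Q)$, the following are equivalent.
\begin{itemize}
\item[(a)] $Q$ is backward stable for $P$.
\item[(b)] For every $\xi>0$, each polynomial sufficiently close to $Q$ matches some polynomial within distance $\xi$ of $P$.
\item[(c)] $s_h(Q)\leq s_h(P)$ for $h=1,\dots,p$ and, if $m=n$, also $\ell n_1=kn$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\delta=\delta(P)=\delta(Q)$. Clearly (a) implies (b).

Assume (b) and fix $0\leq h\leq p$. By Lemma~\ref{count}(b), there is a $\tilde Q$ arbitrarily close to $Q$ with $p(\tilde Q)=p-h$ and $\delta(\tilde Q)=\delta+s_h(Q)$. By (b), it matches some $\tilde P$ so close to $P$ that Lemma~\ref{count}(a) applies. Since $p(\tilde P)=p-h$,
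$$
\delta+s_h(Q)=\delta(\tilde P)\leq\delta+s_h(P).
$$
If $m=n$, take $h=p$. Then $\tilde P$ and $\tilde Q$ are regular, and $kn=\delta(\tilde P)=\delta(\tilde Q)=\ell n_1$. This proves (c).

Now assume (c), and put $L=C_1(Q)$ and $C=C_1(P)$. These pencils have the same elementary divisors, so we may write
$$
L\sim\diag(L_r,J,L_l),\qquad C=E\,\diag(C_r,J,C_l)\,F,
$$
with the same regular pencil $J$. Here $E$ and $F$ are nonsingular, and the outer blocks collect the right and left singular blocks. Let $\epsilon_1\geq\dots\geq\epsilon_p$ and $\eta_1\geq\dots\geq\eta_q$ be the minimal indices of $C$, where $q=p+m-n$.

Let $\Delta Q\neq0$ be small, and set $\tilde L=C_1(Q+\Delta Q)$ and $h=p-p(\tilde L)$. By Lemma~\ref{split}, there is a regular pencil $J'$ with
\begin{equation}\label{Lprime}
L':=\diag(L_r,J',L_l)\in\cOrb(\tilde L),\qquad\|J'-J\|\leq\gamma_0\|\Delta Q\| .
\end{equation}
Put $C'=E\,\diag(C_r,J',C_l)\,F$. Then $\|C'-C\|\leq\gamma_1\|\Delta Q\|$, where $\gamma_1=\gamma_0\|E\|_2\|F\|_2$.

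We construct a pencil $K$ that matches $\tilde L$ and has $C'$ in its orbit closure. By Lemma~\ref{count}(a) and (c), the integer
$$
e=\delta+s_h(P)-\delta(\tilde L)
$$
is nonnegative. Let $K$ be the Kronecker form with the regular part of $\tilde L$ and with
$$
\epsilon(K)=(\epsilon_{h+1},\dots,\epsilon_p),\qquad\eta(K)=(\eta_{h+1}+e,\ \eta_{h+2},\dots,\eta_q).
$$
The second list is empty only if $h=q$, which forces $m=n$ and $h=p$. In that case $\tilde L$ is regular of order $\ell n_1=kn$, and~\eqref{square} gives $e=0$. So $K$ is well defined in all cases.

To pass from the Kronecker form of $C$ to $K$, we remove a square summand of order $\delta+s_h(P)$, insert a regular summand of order $\delta+s_h(P)-e$, and enlarge one left singular block by $e$ rows and $e$ columns. Hence $K$ has the size of $C$. Also $p(K)=p-h$, so $K$ matches $\tilde L$, and
$$
\nrank K-\nrank C'=h=\nrank\tilde L-\nrank L' .
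$$

We check the conditions of Theorem~\ref{pok} for $C'\in\cOrb(K)$. The minimal indices of $C'$ are the $\epsilon_i$ and the $\eta_i$. Deleting $h$ entries of a list lowers $\Sigma_t$ by at most $ht$, and increasing an entry does not lower it. This gives (i) and (ii). The pencils $K$ and $C'$ have the elementary divisors of $\tilde L$ and $L'$ respectively. So (iii) is the same condition as for the inclusion in~\eqref{Lprime}, and it holds.

Consequently there is a $\tilde C\sim K$ with $\|\tilde C-C'\|\leq\|\Delta Q\|$, and then $\|\tilde C-C\|\leq(1+\gamma_1)\|\Delta Q\|$. For small $\Delta Q$, Theorem~\ref{comp} gives $\tilde C\sim C_1(P+\Delta P)$ with
$$
\|\Delta P\|\leq\gamma(1+\gamma_1)\|\Delta Q\| .
$$
The polynomial $P+\Delta P$ matches $K$, hence $\tilde L$, hence $Q+\Delta Q$. The constants, and the radius within which the argument applies, depend only on $P$ and $Q$. This proves (a).
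\end{proof}

Taking $\ell=1$ gives the criterion announced in Section~\ref{intro}.

\begin{corollary}\label{gcrit}
Let $P$ be $m\times n$ of grade $k$ and normal rank $r$. Let $L$ be a strong g-linearization of $P$, or a strong linearization of any size if $m\neq n$. Then $L$ is backward stable for $P$ if and only if~\eqref{criterion} holds. If~\eqref{criterion} fails, there are $\xi>0$ and pencils arbitrarily close to $L$ that match no polynomial within distance $\xi$ of $P$.
\end{corollary}

For $m=n$, the strong g-linearizations are the strong linearizations of size $kn\times kn$. Theorem~\ref{main} shows that strong linearizations of any other size are then never backward stable.

\begin{remark}
The right and left minimal indices of a block Kronecker pencil are those of $P$ shifted by two constants with sum $k-1$~\cite{DopLPV18}. For these pencils, and for trimmed g-linearizations, every inequality in~\eqref{criterion} is thus an equality. Exchanging $P$ and $Q$ in Theorem~\ref{main} explains what equality means. If $P$ and $Q$ are both strictly tall, each is backward stable for the other if and only if $\epsilon_i(Q)+\eta_i(Q)+\ell=\epsilon_i(P)+\eta_i(P)+k$ for $i=1,\dots,p$.
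\end{remark}

The criterion also identifies the polynomials for which the choice of g-linearization does not affect stability in this sense.

\begin{corollary}\label{all}
Let $m\geq n$ and $k\geq2$. All strong g-linearizations of $P$ are backward stable if and only if either $r=n$, or $r=n-1$ and $P$ has at most one nonzero left minimal index.
\end{corollary}

\begin{proof}
For $r=n$, condition~\eqref{criterion} is empty. Let $p=n-r\geq1$. A strong g-linearization has normal rank $r+(k-1)n$. By~\eqref{indexsum}, the sum of all its minimal indices is
$$
\sigma=\sum_i\epsilon_i(P)+\sum_i\eta_i(P)+p(k-1).
$$
Conversely, a Kronecker form with the elementary divisors of $P$, with $p$ right and $p+k(m-n)$ left minimal indices of total sum $\sigma$, is a strong g-linearization. We may choose $\epsilon_1(L)=\sigma$. So the inequality for $h=1$ holds for all $L$ exactly when $\sigma\leq\epsilon_1(P)+\eta_1(P)+k-1$. This means that $p=1$ and $\eta_i(P)=0$ for $i\geq2$, and then there is no other inequality to check.
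\end{proof}

\subsection{Backward stability in $\LL_1(P)$}

Full $Z$-rank is not necessary for a pencil in $\LL_1(P)$ to be a strong g-linearization~\cite{DeDM09,DasB}. The next theorem applies to every $Z$-rank.

\begin{theorem}\label{L1}
Let $P$ be $m\times n$ of grade $k\geq2$ and normal rank $r$, with $m\geq n$. A strong g-linearization $L\in\LL_1(P)$ is backward stable for $P$ if and only if
$$
\eta_i(L)=\eta_i(P),\qquad i=1,\dots,n-r .
$$
In particular, $L$ is always backward stable if $r=n$. If $m=n$, it is backward stable if and only if $L\sim C_1(P)$.
\end{theorem}

\begin{proof}
By~\eqref{factor}, $L=TC_1(P)$ for a constant matrix $T$ with at least as many rows as columns. The right null space of $L$ contains that of $C_1(P)$ and has the same dimension, so $\epsilon_i(L)=\epsilon_i(P)+k-1$. The two pencils have the same rank and elementary divisors. Therefore $\eta(L)$ and $\eta(P)$ have the same sum, by~\eqref{indexsum}.

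Since $T$ is a limit of matrices of full column rank, $L$ lies in the orbit closure of $\pad{C_1(P)}$. Theorem~\ref{pok}(ii) with $h=0$ shows that $\eta(P)$ is majorized by $\eta(L)$. On the other hand, \eqref{criterion} now says that $\sum_{i\leq h}\eta_i(L)\leq\sum_{i\leq h}\eta_i(P)$ for $h\leq n-r$. It therefore holds if and only if these partial sums are all equal. When $m=n$, the indices in question are all the left minimal indices.
\end{proof}

The following example shows that instability occurs in $\LL_1(P)$ for very small sizes.

\begin{example}\label{ex}
Let $k=2$ and
$$
P(\lambda)=\begin{bmatrix}\lambda^2&0\\2\lambda&0\\1&0\end{bmatrix},\qquad
L_\tau(\lambda)=\begin{bmatrix}\lambda&0&0&\tau\\1&0&\lambda&0\\0&0&1&0\\0&-1&0&\lambda\\0&0&0&0\\0&0&0&0\end{bmatrix}.
$$
Then $L_0\in\LL_1(P)$, with $v=e_1$ and a matrix $Z$ of rank one. Neither $P$ nor $L_0$ has eigenvalues, and each has one right minimal index. So $L_0$ is a strong g-linearization of $P$. However, $\eta(P)=(1,1)$ and $\eta(L_0)=(2,0,0)$, so $L_0$ is not backward stable.

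This can be seen directly. For $\tau\neq0$, the leading $4\times4$ block of $L_\tau$ has determinant $\pm\tau$, so $p(L_\tau)=0$ and $\delta(L_\tau)=4$. Suppose that $L_\tau$ is a strong g-linearization of a $3\times2$ quadratic $\tilde P$. By~\eqref{indexsum}, the left minimal index of $\tilde P$ is zero, so its coefficient matrix $[\tilde A_2\ \tilde A_1\ \tilde A_0]$ has rank at most two. The singular values of $[A_2\ A_1\ A_0]$ are $2,1,1$. Hence $\|\tilde P-P\|\geq1$, however small $\tau$ is.
\end{example}

\section{Recovery of minimal indices from perturbed g-linearizations}\label{sec:rule}

From now on $m>n$ and $k\geq2$, and we put
$$
c=(k-1)(m-n),\qquad m'=km-c=m+(k-1)n .
$$
If $L\in\LL_1(P)$ has full $Z$-rank, the left minimal indices of $P$ are obtained from those of $L$ by deleting $c$ zeros~\cite[Theorem 4.6]{DasB}. This rule does not survive perturbations. A $km\times kn$ pencil $\lambda X+Y$ has $km-\operatorname{rank}[X\ \,Y]$ left minimal indices equal to zero. For almost every pencil this number is $\max\{0,km-2kn\}$, which is less than $c$ whenever $n<m<(k+1)n$. We therefore need a rule that is defined for all lists.

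\subsection{The levelling rule}

\begin{definition}[Levelling]
Let $\theta=(\theta_1\geq\dots\geq\theta_{q+c})$ be a list of nonnegative integers with $q\geq1$. Start from $(\theta_1,\dots,\theta_q)$, and perform $\theta_{q+1}+\dots+\theta_{q+c}$ steps, each of which adds $1$ to a currently smallest entry. The resulting list, in nonincreasing order, is denoted by $\lev(\theta)$.
\end{definition}

For instance, with $c=4$,
$$
\lev(6,4,0,0,0,0)=\lev(6,2,1,1,0,0)=(6,4),\qquad\lev(3,2,2,1,1,1)=(5,5).
$$
If $\theta$ contains $c$ zeros, levelling simply deletes them.

\begin{lemma}\label{levsum}
For every integer $t\geq0$, we have $\Sigma_t(\lev(\theta))=\min\{qt,\Sigma_t(\theta)\}$.
\end{lemma}

\begin{proof}
If $t\leq\theta_q$, both sides equal $qt$. If $t>\theta_q$, then $\Sigma_t(\theta)$ is $\Sigma_t(\theta_1,\dots,\theta_q)$ plus the number of steps. Each step raises $\Sigma_t$ of the current list by one, unless all entries are already at least $t$. In that event $\Sigma_t$ has reached $qt$ and stays there.
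\end{proof}

Every $km\times kn$ pencil $G$ has at least $k(m-n)>c$ left minimal indices, so the following definition makes sense.

\begin{definition}
Let $G$ be a $km\times kn$ pencil. We denote by $G^\flat$ the Kronecker form with the elementary divisors and right minimal indices of $G$, and with left minimal indices $\lev(\eta(G))$. The \emph{levelling rule} assigns to $G$ the data $\R(G)$ consisting of the elementary divisors of $G$, the right minimal indices $\epsilon_i(G)-(k-1)$ and the left minimal indices $\lev(\eta(G))$.
\end{definition}

Levelling preserves the sum of a list and shortens it by $c$. Hence $G^\flat$ has size $m'\times kn$ and the same normal rank as $G$. By Theorem~\ref{comp}, $\R(G)$ is the complete eigenstructure of an $m\times n$ polynomial $\tilde P$ of grade $k$ if and only if $G^\flat\sim C_1(\tilde P)$. In that case $G$ is a strong g-linearization of $\tilde P$. If $L\in\LL_1(P)$ has full $Z$-rank, then~\eqref{trim} gives $L^\flat\sim C_1(P)$. So $\R$ extends the recovery rule of~\cite{DasB}.

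\subsection{Levelling is the effect of a generic trimming}

The next lemma is the reason why levelling is the correct extension.

\begin{lemma}\label{generic}
Let $G$ be a $km\times kn$ pencil.
\begin{itemize}
\item[(a)] An $m'\times kn$ pencil $K$ satisfies $\pad{K}\in\cOrb(G)$ if and only if $K\in\cOrb(G^\flat)$.
\item[(b)] We have $DG\in\cOrb(G^\flat)$ for every $D\in\C^{m'\times km}$, and $DG\sim G^\flat$ for all $D$ in an open dense set.
\end{itemize}
\end{lemma}

\begin{proof}
For both inclusions in (a), the number in Theorem~\ref{pok} is $h=\nrank G-\nrank K$, and conditions (i) and (iii) are identical. Let $q=m'-\nrank G$. Zero entries do not affect $\Sigma_t$, so by Lemma~\ref{levsum} the two versions of (ii) are
$$
\Sigma_t(\eta(K))\leq\Sigma_t(\eta(G))+ht\qquad\mbox{and}\qquad\Sigma_t(\eta(K))\leq\min\{qt,\Sigma_t(\eta(G))\}+ht .
$$
They are equivalent, because $\eta(K)$ has $q+h$ entries and so $\Sigma_t(\eta(K))\leq qt+ht$. This proves (a).

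The square matrix $\pad{D}$ is a limit of nonsingular matrices, so $\pad{DG}\in\cOrb(G)$. By (a), $DG\in\cOrb(G^\flat)$.

Applying (a) to $K=G^\flat$ gives nonsingular $E_j$ and $F_j$ with $E_jGF_j\to\pad{G^\flat}$. Let $D_j$ consist of the first $m'$ rows of $E_j$. The pencils $D_jGF_j$ lie in $\cOrb(G^\flat)$ and converge to $G^\flat$. An orbit of a complex algebraic group is Zariski open in its closure~\cite[Section 8.3]{Hum75}, so $D_jG\sim G^\flat$ for large $j$. Thus the preimage of $\Orb(G^\flat)$ under the map $D\mapsto DG$ is Zariski open and nonempty, and hence dense.
\end{proof}

\section{Global backward error analysis of untrimmed g-linearizations}\label{sec:global}

We first show that the levelling rule is stable at every pencil for which it gives the correct answer. The pencil need not belong to $\LL_1(P)$ or have any redundant rows.

\begin{theorem}\label{qual}
Let $P$ be $m\times n$ of grade $k\geq2$ with $m>n$, and let $L$ be a $km\times kn$ pencil such that $\R(L)$ is the complete eigenstructure of $P$. There are $\rho,\gamma>0$ such that, whenever $\|\Delta L\|<\rho$, the data $\R(L+\Delta L)$ form the complete eigenstructure of some $P+\Delta P$ with $\|\Delta P\|\leq\gamma\|\Delta L\|$.
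\end{theorem}

\begin{proof}
By Lemma~\ref{generic}(b), $EDLF=C_1(P)$ for some $D$ and some nonsingular $E$ and $F$. Let $G=L+\Delta L$ with $\Delta L\neq0$. By the same lemma, $EDGF\in\cOrb(G^\flat)$, so there is a $K\sim G^\flat$ within distance $\|\Delta L\|$ of $EDGF$. Then
$$
\|K-C_1(P)\|\leq(1+\|ED\|_2\|F\|_2)\|\Delta L\|,
$$
and Theorem~\ref{comp} completes the proof.
\end{proof}

For pencils of full $Z$-rank we can say more. Every backward error bound for the unitarily trimmed pencil carries over with no loss in the constants.

\begin{theorem}\label{untrimmed}
Let $P$ be $m\times n$ of grade $k\geq2$ with $m>n$. Let $L\in\LL_1(P)$ have full $Z$-rank, and let $L_t$ be its unitarily trimmed version.
\begin{itemize}
\item[(a)] For every $km\times kn$ pencil $G$,
$$
\dist\bigl(L,\Orb(G)\bigr)=\dist\bigl(L_t,\Orb(G^\flat)\bigr).
$$
\item[(b)] For every $\Delta L$ there is a $\Delta L_t$ with $\|\Delta L_t\|\leq\|\Delta L\|$ and $L_t+\Delta L_t\sim(L+\Delta L)^\flat$.
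\item[(c)] Let $\deg P\geq2$, and let $\rho_L$ and $\gamma_L$ be given by~\eqref{constants}. If $\|\Delta L\|<\rho_L$, there is a $\Delta P$ with
$$
\|\Delta P\|\leq\gamma_L\|\Delta L\|
$$
such that $L+\Delta L$ is a strong g-linearization of $P+\Delta P$ and $\R(L+\Delta L)$ is the complete eigenstructure of $P+\Delta P$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D$ consist of the first $m'$ rows of the unitary matrix $U$ in~\eqref{trim}, so that $DL=L_t$ and $\|D\|_2=1$.

If $G'\sim G$, then $DG'\in\cOrb(G^\flat)$ by Lemma~\ref{generic}(b), and $\|DG'-L_t\|\leq\|G'-L\|$. Conversely, if $K\sim G^\flat$, then $U^*\pad{K}\in\cOrb(G)$ by Lemma~\ref{generic}(a), and its distance from $L$ is $\|K-L_t\|$. The distance to a set equals the distance to its closure, so (a) follows.

For (b), let $G=L+\Delta L$ and split $U\Delta L$ into its first $m'$ rows $\Delta_1$ and its last $c$ rows $\Delta_2$. If $\Delta_2=0$, then $G\sim\pad{L_t+\Delta_1}$. Levelling deletes $c$ zeros, and we may take $\Delta L_t=\Delta_1$. If $\Delta_2\neq0$, then $\|\Delta_1\|<\|\Delta L\|$. By Lemma~\ref{generic}(b), there are matrices $D'$ arbitrarily close to $D$ with $D'G\sim G^\flat$. Set $\Delta L_t=D'G-L_t$. This tends to $\Delta_1$ as $D'\to D$, so its norm is less than $\|\Delta L\|$ for a suitable $D'$.

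Part (c) follows by applying Theorem~\ref{db} to the perturbation found in (b).
\end{proof}

\begin{example}
The generalized companion form $C_1^g(P)\in\LL_1(P)$ of~\cite{DasB} is $C_1(P)$ with $c$ zero rows inserted. It has $v=e_1$, $\sigma_{\min}(Z)=1$ and $\|A\|=\|P\|$. Let $\deg P\geq2$ and $\|P\|=1$. Perturb all entries of $C_1^g(P)$, including those in the zero rows, by $\Delta L$ with $\|\Delta L\|<1/(2k^{3/2})$. Then the levelling rule returns the exact complete eigenstructure of some $P+\Delta P$ with $\|\Delta P\|\leq(2k+3)\|\Delta L\|$.
\end{example}

It remains to see how much freedom there is in the choice of rule. Call a $km\times kn$ pencil $G$ \emph{admissible} if $\R(G)$ is the complete eigenstructure of some $m\times n$ polynomial of grade $k$. By Theorem~\ref{qual}, all pencils sufficiently close to a pencil of full $Z$-rank are admissible.

\begin{definition}
A \emph{recovery rule} $\R'$ assigns to each admissible $G$ the complete eigenstructure $\R'(G)$ of some $m\times n$ polynomial of grade $k$ that matches $G$, in a way that depends only on the Kronecker form of $G$. The rule is \emph{stable} if the following holds for every $P$ and every $L\in\LL_1(P)$ of full $Z$-rank. For each sequence of admissible pencils $G_j\to L$, there are polynomials $P_j\to P$ with complete eigenstructures $\R'(G_j)$.
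\end{definition}

\begin{theorem}\label{optimal}
Let $m>n$ and $k\geq2$. A recovery rule $\R'$ is stable if and only if, for every admissible $G$, the right and the left minimal indices in $\R'(G)$ are majorized by the corresponding lists in $\R(G)$.
\end{theorem}

\begin{proof}
Let $P_G$ and $P_G'$ be any polynomials with complete eigenstructures $\R(G)$ and $\R'(G)$. We claim that the two majorizations are together equivalent to
\begin{equation}\label{incl}
C_1(P_G)\in\cOrb(C_1(P'_G)).
\end{equation}
These two pencils have the same rank and elementary divisors. So~\eqref{incl} amounts to conditions (i) and (ii) of Theorem~\ref{pok} with $h=0$. For large $t$, these conditions bound the sum of the right indices and the sum of the left indices of the first pencil by those of the second. By~\eqref{indexsum}, both bounds must be equalities. The claim now follows from the description of majorization after~\eqref{tail}, since a common shift by $k-1$ does not affect majorization.

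Suppose that $\R'$ is stable and let $G$ be admissible. The pencil $L=C_1^g(P_G)$ has full $Z$-rank and $L\sim\pad{G^\flat}$. By Lemma~\ref{generic}(a), it is the limit of pencils $G_j\sim G$. Stability gives polynomials $P_j\to P_G$, all with complete eigenstructure $\R'(G)$. Then $C_1(P_j)\sim C_1(P_G')$ and $C_1(P_j)\to C_1(P_G)$, which proves~\eqref{incl}.

Conversely, suppose that~\eqref{incl} holds for all admissible $G$, and let $G_j\to L$ be as in the definition of stability. Theorem~\ref{qual} gives polynomials $\tilde P_j\to P$ with complete eigenstructures $\R(G_j)$. By~\eqref{incl}, $C_1(\tilde P_j)$ is a limit of pencils strictly equivalent to $C_1(P'_{G_j})$. Theorem~\ref{comp}, applied to $\tilde P_j$, then gives a polynomial $P_j$ with complete eigenstructure $\R'(G_j)$ and $\|P_j-\tilde P_j\|<1/j$. Thus $P_j\to P$.
\end{proof}

By~\eqref{incl}, the output of any stable rule is at least as generic as that of $\R$. A stable rule can therefore differ from levelling only by making the minimal indices more balanced, that is, by discarding some of the nongeneric structure that was detected.

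\section{Conclusion}

We have characterized the backward stable strong g-linearizations of a complex matrix polynomial by the inequalities~\eqref{criterion}. When they hold, the backward error is of first order in the perturbation of the pencil. When they fail, arbitrarily small perturbations of the pencil create more eigenvalues than any nearby polynomial of the corresponding rank can have, and this can happen in $\LL_1(P)$ when the $Z$-rank is deficient. For $m>n$ and full $Z$-rank, trimming makes the pencil smaller but is not needed for backward stability, as long as the left minimal indices are recovered by levelling. Transposition gives the corresponding results for $\LL_2(P)$ when $m<n$, with the right minimal indices levelled.

The constant in Theorem~\ref{main} depends on the two polynomials and may be large. We have given explicit constants only for pencils of full $Z$-rank. Backward errors of minimal bases, and perturbations restricted to be real or structured, have not been considered.

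\section{Appendix: Proof of Lemma~\ref{split}}

A fixed strict equivalence changes norms by bounded factors, so we may assume that $L=\diag(L_1,L_2,L_3)$ with $L_1=L_r$, $L_2=J$ and $L_3=L_l$. All matrices below are partitioned accordingly.

We first show that for $i<j$ the linear map
\begin{equation}\label{sylv}
(X,Y)\mapsto XL_j+L_iY,
\end{equation}
defined on pairs of constant matrices, is onto the pencils of the size of block $(i,j)$. Transposition takes the case $(i,j)=(2,3)$ to one of the same form as $(1,2)$. We may also treat the summands of $L_1$ separately. It thus suffices to consider $(X,Y)\mapsto XG+H_\epsilon Y$, where $G=\lambda G_1+G_0$ has no nonzero right null vector over $\C(\lambda)$.

Suppose that the functional $\lambda U_1+U_0\mapsto\operatorname{trace}(W_1U_1+W_0U_0)$ vanishes on the range of this map. Then
$$
G_1W_1+G_0W_0=0,\qquad[\,0\ \ W_1\,]=[\,W_0\ \ 0\,].
$$
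Let $w_0,\dots,w_\epsilon$ be the columns of the matrix in the second equation. We have $w_0=w_\epsilon=0$ and $G_1w_i+G_0w_{i-1}=0$ for $i=1,\dots,\epsilon$. Hence $G(\lambda)\sum_i\lambda^{\epsilon-i}w_i=0$, so all $w_i$ vanish. The functional is zero, and~\eqref{sylv} is onto.

Now consider the map
$$
\Phi(X,Y,B)=(I+X)\,B\,(I+Y),
$$
where $X$ and $Y$ are strictly block upper triangular constant matrices and $B$ is a block lower triangular pencil. Its derivative at $(0,0,L)$ is $(X,Y,\dot B)\mapsto XL+LY+\dot B$, which is onto by the previous step. By the implicit function theorem, $\Phi$ has a smooth right inverse near $L$ that sends $L$ to $(0,0,L)$. So every $\tilde L$ close to $L$ is strictly equivalent to a block lower triangular pencil $B$ with $\|B-L\|\leq\gamma_0\|\tilde L-L\|$, for a fixed $\gamma_0$.

Multiplying $B$ by $\diag(I,tI,t^2I)$ on the left and by $\diag(I,t^{-1}I,t^{-2}I)$ on the right scales block $(i,j)$ by $t^{i-j}$. Letting $t\to0$ gives
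\begin{equation}\label{diagB}
\diag(B_{11},B_{22},B_{33})\in\cOrb(\tilde L).
\end{equation}

A pencil has only right singular blocks exactly when it has full row rank at every point of $\C\cup\{\infty\}$. This is an open condition, and the pencils of a given size that satisfy it form finitely many orbits. Hence $L_1$ has a neighbourhood that meets only orbits whose closures contain $L_1$. For $\tilde L$ close enough to $L$ we therefore have $L_1\in\cOrb(B_{11})$. In the same way $L_3\in\cOrb(B_{33})$, and $J':=B_{22}$ is regular. Together with~\eqref{diagB}, this gives $\diag(L_1,J',L_3)\in\cOrb(\tilde L)$, and $\|J'-J\|\leq\gamma_0\|\tilde L-L\|$. \hfill$\square$

\end{document}
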